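# Tight Competitive Ratios for Long-Run Fairness in Low-Rank Group Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed pool of $N$ participants takes a sequence of joint decisions. We ask how small an online coordinator can keep the largest total dissatisfaction of any participant, relative to the best decisions in hindsight. For bounded bilinear utilities of known rank $r$, observed through sub-Gaussian ratings of the plans played, we obtain competitive ratio $O(\min\{r,\log 2N\})$ with additive error $\tilde O(\sqrt n)$ in the number of rounds $n$. Options may be chosen adversarially, and no excitation, warm-start or contraction condition is needed. The ratio is optimal up to a constant factor.

We also determine the value of learning preferences early. Suppose that current utilities are observed exactly, and that the space they span is revealed in batches of $r_1,\dots,r_k$ dimensions. For large pools and menus, the optimal deterministic ratio is then $\Theta(\sqrt{r_1}+\dots+\sqrt{r_k})$.

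## 1 Introduction

A group that meets repeatedly can compensate a member who loses today. It can also make the same member lose every time. A mediator for such a group must spread the losses without knowing what will be decided next, and usually without knowing what the members want.

Anonymous (2027) models this situation with persistent participants, fresh options in each episode, and utilities that factor through a rank-$r$ probe of encoder features. A participant's *divergence* is her shortfall from her favorite plan. That paper bounds regret against the minimax plan of each episode. Its theorem assumes that the played plans excite the feature space and that alternating minimization contracts along the coordinator's own trajectory.

The per-episode benchmark takes no account of who lost earlier. Already at rank 3, it can give one participant $\Omega(N)$ times the total divergence that anyone needed to bear (Proposition 1). We therefore study the largest *cumulative* divergence. With full information this is an online load-balancing problem, whose classical competitive ratio is $\Theta(\log N)$. We show that low rank removes the dependence of the ratio on $N$, even when preferences must be learned from noisy ratings.

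Our results are as follows.

- *A guarantee without trajectory assumptions.* In the bounded bilinear model with sub-Gaussian noise and known parameter bounds, a coordinator attains ratio $O(\min\{r,\log 2N\})$ on every option sequence (Theorem 1). The additive error is the usual single-user linear-bandit bound, up to logarithmic factors in $n$ and $N$. A version using only convex programs pays a further square root of the menu dimension in that error.

- *A matching lower bound.* No coordinator with sublinear additive error has ratio below $\frac12\min\{r,\lfloor\log_2N\rfloor\}$. This holds even with randomization, noiseless ratings and the true probe (Theorem 2).

- *The ratio for every learning schedule.* With exact utilities for the current decision, a batch of $r_j$ newly revealed dimensions adds $\Theta(\sqrt{r_j})$ to the optimal deterministic ratio, for large enough pools and menus (Theorem 3). Eliciting all preference vectors in advance thus lowers this ratio from $\Theta(r)$ to $\Theta(\sqrt r)$.

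## 2 Related Work

Repeated collective choice is studied by Freeman et al. (2017) and, as perpetual voting, by Lackner (2020). Kozachinskiy et al. (2025) bound the largest cumulative dissatisfaction for observed approval ballots with few conflicts. Our utilities are cardinal and low-rank, and in Theorem 1 they are unobserved.

Online load balancing has ratio $\Theta(\log N)$ on $N$ resources (Azar et al., 1995; Aspnes et al., 1997; see Im et al., 2015, for vector jobs). Kesselheim & Singla (2020) obtain this ratio under bandit feedback, against a fixed mixture of actions. Our comparator may change plans in every round. Our costs are never observed directly, because they refer to each participant's favorite plan. We borrow exponential weights and doubling from Aspnes et al., and the quadratic load potential from Awerbuch et al. (1995). Theorem 2 adapts the halving construction of Azar et al.

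Kesselheim et al. (2024; 2026) study load balancing under a norm given in advance. The 2024 paper seeks bounds independent of the number of constraints, and exhibits a square-root-of-dimension barrier for supermodular approximation. A recursive construction in arXiv:2612.37579 gives a polynomial lower bound for randomized algorithms. These results are closest to the one-batch case of Theorem 3. We know of no earlier rank-dependent ratio when the geometry itself is revealed online.

Low-rank experts (Hazan et al., 2016; Koren & Livni, 2017) replace $\log N$ by a function of the rank in additive regret against one expert. From linear bandits we take self-normalized confidence sets (Abbasi-Yadkori et al., 2011) and their polyhedral relaxation (Dani et al., 2008). Our divergence estimate is the separate-bound estimate of Anonymous (2027). The committee step is a variant of D-optimal design (Kiefer & Wolfowitz, 1960), and we measure progress by the effective dimension of ridge regression (Zhang, 2005).

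## 3 Methods: Committee Coordinator

### 3.1 Setting

Number the rounds of all episodes $t=1,\dots,n$. In round $t$ the coordinator sees a menu $\mathcal X_t$. A plan $x\in\mathcal X_t$ picks one option for each of several decisions. Its feature $H_t(x)\in\mathbb R^{d_h}$ is the sum of the chosen options' features. Utilities are

$$U_{i,t}(x)=\theta_i^\top H_t(x)+\zeta_{i,t}(x),\qquad \theta_i=W^{\star\top}\phi_i,\quad \phi_i\in\mathbb R^r. \tag{1}$$

Here $\|\theta_i\|\le S$, $\|H_t(x)\|\le H_{\rm plan}$ and $|\zeta_{i,t}(x)|\le\varepsilon$. After playing $x_t$, the coordinator observes every $U_{i,t}(x_t)$ with $\sigma_{\rm obs}$-sub-Gaussian noise. Appendix B.1 records this as assumption (A1).

Let $D_{i,t}(x)=\max_{x'}U_{i,t}(x')-U_{i,t}(x)$. We compare

$$\mathrm{ALG}=\max_i\sum_tD_{i,t}(x_t)\qquad\text{with}\qquad \mathrm{OPT}=\min_{p_1,\dots,p_n}\max_i\sum_t\mathbb E_{x\sim p_t}D_{i,t}(x),$$

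where the $p_t$ are lotteries over the realized menus. Restricting them to single plans gives $\mathrm{OPT}_{\rm pure}\ge\mathrm{OPT}$.

For vectors in $\mathbb R^N$, the square $v^2$ and the product $u\odot v$ are entrywise. A *committee* is a probability vector $\mu\in\mathbb R^N$, with covariance matrix $C_\mu=\operatorname{diag}(\mu)-\mu\mu^\top$.

### 3.2 Coordinator

The coordinator has three components.

*(i) Estimation.* Write $z_t=H_t(x_t)$ and $Z_t=\operatorname{conv}H_t(\mathcal X_t)$. With $\tilde U_{i,s}$ denoting the ratings, set

$$V_t=H_{\rm plan}^2I+\sum_{s<t}z_sz_s^\top,\qquad \hat\theta_{i,t}=V_t^{-1}\sum_{s<t}z_s\tilde U_{i,s},$$

$$\beta_t=\sigma_{\rm obs}\sqrt{\log\det(V_t/H_{\rm plan}^2)+2\log(N/\delta)}+SH_{\rm plan}+\varepsilon\sqrt t.$$

The *exact width* is $b_t(z)=\beta_t\|z\|_{V_t^{-1}}$. The *polyhedral width* is $b_t(z)=\beta_t\sqrt{d_t}\max_l|u_l^\top V_t^{-1/2}z|$, where $u_1,\dots,u_{d_t}$ is an orthonormal basis of $V_t^{-1/2}\operatorname{span}Z_t$. Either may be used. The estimated divergence is

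$$\hat D_{i,t}=\max_{z\in Z_t}\big[\hat\theta_{i,t}^\top z-b_t(z)\big]-\hat\theta_{i,t}^\top z_t-b_t(z_t),$$

clipped to $[0,B]$, where $B=2SH_{\rm plan}$.

*(ii) Committees.* For a matrix $L$ with $N$ rows and a matrix $A\succ0$, define

$$\Psi_{L,A}(y)=\max_\mu\ \big\{\langle\mu,y\rangle+\operatorname{tr}(A^{-1}L^\top C_\mu L)\big\}. \tag{2}$$

The vector $y$ will hold cumulative losses, and row $i$ of $L$ will hold participant $i$'s loss history. The maximizer therefore favors members who have lost much and whose histories differ. When $L$ has no columns, traces and log-determinants are zero.

*(iii) Plan selection.* Each committee member is weighted by her losses since appointment. The coordinator maximizes estimated weighted utility plus an exploration bonus.

**Algorithm 1** Committee coordinator

Set $M=7r$ and $\tau=1+\lceil\log_2n\rceil$. For $\lambda=B,2B,4B,\dots$, perform one *run*, stopping after round $n$. Ratings are kept across runs.

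A run starts with $L_0$ empty, $F_0=0$, $Q'_0=0$ and $\nu_0=0$. For *phases* $k=1,\dots,M$:

1. **Appoint.** Choose a committee $\mu_k$ maximizing
$$\langle\mu,F_{k-1}\rangle+\log\det\big(4I+L_{k-1}^\top(Q'_{k-1}+C_\mu)L_{k-1}\big).$$
Set $Q_k=Q'_{k-1}+C_{\mu_k}$, $A_k=4I+L_{k-1}^\top Q_kL_{k-1}$ and $\Psi_k=\Psi_{L_{k-1},A_k}$. Set $\pi_k=\mu_k+\nu_{k-1}$ and $Y_k=0$.

2. **Play.** In each round put $w_t=\sum_{j\le k}\pi_j\odot(\mathbf 1+Y_j)$. Play a plan whose feature maximizes
$$\sum_iw_{i,t}\hat\theta_{i,t}^\top z+(\|w_t\|_1+M\tau)\,b_t(z). \tag{3}$$
Add $\hat D_t/\lambda$ to each of $Y_1,\dots,Y_k$. Repeat until $\Psi_k(F_{k-1}+Y_k)\ge\Psi_k(F_{k-1})+7$.

3. **Record.** Let $\ell_k$ be the current value of $Y_k$. Set $F_k=F_{k-1}+\ell_k$ and $L_k=[L_{k-1}\ \ \ell_k]$. Let $\nu_k$ attain $\Psi_k(F_k)$, and set $Q'_k=Q_k+(\nu_k-\mu_k)(\nu_k-\mu_k)^\top$.

With the polyhedral width, (3) is a maximum of $2d_t$ linear functions, each of which can be maximized one decision at a time. Every other optimization is a convex program of polynomial size. We treat these programs as solved exactly.

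Put $\chi=1$ for the exact width and $\chi=\max\{1,\max_t\sqrt{d_t}\}$ for the polyhedral width. Let $\gamma=1+\log\det(V_{n+1}/H_{\rm plan}^2)$ and

$$\mathcal R=\chi\sqrt{n\gamma}\,\Big(\sigma_{\rm obs}\sqrt{\gamma+\log(N/\delta)}+SH_{\rm plan}+\varepsilon\sqrt n\Big).$$

**Theorem 1.** *Assume (A1). With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{ALG}\le C\,r\,\big(\mathrm{OPT}+\mathcal R\log 2n\big),$$

*where $C$ is an absolute constant. A variant with exponential weights satisfies the same bound with $\log 2N$ in place of $r$.*

Always $\gamma\le1+d_h\log(1+n)$, so the additive term is $\tilde O(\sqrt n)$ when $\varepsilon=0$. If all plan features lie within $\alpha H_{\rm plan}$ of a $k_h$-dimensional subspace, Fischer's determinant inequality gives $\gamma\le1+k_h\log(1+n)+\alpha^2n$. The coordinator need not know that subspace.

The proof rests on two facts. Adding a column to $L$ raises the potential by at most 1, so each phase costs $O(\lambda)$. When $\lambda$ is large enough, most phases can end only by exposing a new direction of disagreement. Rank $r$ leaves room for only $O(r)$ such phases.

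## 4 Optimality Results

### 4.1 Limits of other coordinators

**Proposition 1.** *For every $N\ge2$ there is a rank-3 instance, with three options per episode, on which playing each episode's unique minimax plan gives $\mathrm{ALG}\ge\frac89(N-1)\,\mathrm{OPT}_{\rm pure}>0$.*

**Theorem 2.** *Let $q=\min\{r,\lfloor\log_2N\rfloor\}\ge1$, and let $q$ divide $n$. For every randomized coordinator there is an instance of (A1) with*

$$\mathbb E\,\mathrm{ALG}\ge n/2,\qquad \mathrm{OPT}_{\rm pure}\le n/q.$$

*The instance has $\varepsilon=\sigma_{\rm obs}=0$, $W^\star=I_r$, $S=\sqrt r$ and $H_{\rm plan}=1$. Its menus are binary and fixed in advance.*

Letting $n$ grow shows that the ratio in Theorem 1 is optimal up to a constant, among guarantees with additive error $o(n)$.

### 4.2 The value of learning preferences early

In the *staged model*, decisions arrive one at a time. The coordinator sees the utility vector $U_t(x)\in\mathbb R^N$ of every current option before choosing. This covers episodes with additive utilities, since their divergences add over decisions.

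Decisions are grouped into stages $j=1,\dots,k$. At the start of stage $j$, the coordinator receives a subspace $\mathcal S_j\supseteq\mathcal S_{j-1}$ of $\mathbb R^N$, with $\mathcal S_0=\{0\}$. It contains all differences $U_t(x)-U_t(x')$ of that stage. The *schedule* consists of positive integers $r_j\ge\dim\mathcal S_j-\dim\mathcal S_{j-1}$.

**Theorem 3.** *In the staged model:*

*(a) One deterministic coordinator, using only convex programs and no knowledge of future stages, guarantees*
$$\mathrm{ALG}\le28\Big(\sum_j\sqrt{r_j}\Big)\mathrm{OPT}_{\rm pure}.$$

*(b) Fix any schedule and put $m_j=\lfloor\sqrt{r_j}\rfloor$. With $N=\prod_j(m_j+1)!$ participants and at most $m_j+1$ options per decision in stage $j$, every deterministic coordinator has an instance with $\mathrm{OPT}_{\rm pure}=1$ and $\mathrm{ALG}\ge\sum_jm_j$.*

A coordinator that receives no subspaces can open a stage whenever the observed span grows. It is then $28r$-competitive without an encoder or knowledge of $r$. If $r-u$ dimensions are known at the start and $u$ are not, the worst-case deterministic ratio is $\Theta(\sqrt{r-u}+u)$.

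The same orders hold for online load balancing with nonnegative cost vectors $c_t(x)$. Take $U_t=-c_t$. Then $D_{i,t}\le c_{i,t}$, and the remaining load $\sum_t\min_xc_{i,t}(x)$ is at most the optimal makespan. So (a) holds with its ratio increased by 1. In the instances for (b), costs equal divergences.

## 5 Conclusions

In the bounded bilinear model, the optimal ratio for long-run minimax fairness is $\Theta(\min\{r,\log 2N\})$, and noisy scalar feedback suffices to attain it. Knowing the probe does not improve this order. Knowing the participants' preference vectors in advance can improve it quadratically.

The gain over the classical ratio requires $r$ to be small relative to $\log N$, and our constants are not optimized. Theorem 1 concerns cumulative divergence and does not bound per-episode pseudoregret. Theorem 3(b) makes no claim about randomized coordinators facing a fixed sequence. All results assume truthful ratings.

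## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $\lambda$, $M$, $\tau$ | scale of a run; phase limit; bound on the number of runs |
| $\ell_k$, $L_k$, $F_k$ | scaled losses in phase $k$; matrix of phases $1,\dots,k$; its row sums |
| $\mu_k$, $\nu_k$ | maximizing committees at the start and end of phase $k$ |
| $Y_j$ | scaled losses since the start of phase or stage $j$ |
| $b_t$, $\hat D_t$ | confidence width; estimated divergences |

## B Theory: Assumptions and Proofs

### B.1 Formal Assumptions

(A1) *Approximate bilinear model.* Equation (1) holds with the stated bounds. The menu and residual functions of round $t$ may depend on the whole past. Each rating's noise is mean-zero and $\sigma_{\rm obs}$-sub-Gaussian, conditionally on the past and on the current menu, residuals and plan. The coordinator knows $n$, $r\ge1$, $S>0$, $H_{\rm plan}>0$, $\sigma_{\rm obs}$ and $\varepsilon$.

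We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Writing $\eta_{i,s}$ for the noise and taking a union bound over participants, with probability at least $1-\delta$,

$$\Big\|\sum_{s<t}z_s\eta_{i,s}\Big\|_{V_t^{-1}}^2\le\sigma_{\rm obs}^2\big(\log\det(V_t/H_{\rm plan}^2)+2\log(N/\delta)\big)\quad\text{for all }i,t. \tag{4}$$

Deterministically, $\sum_t\|z_t\|^2_{V_t^{-1}}\le2\gamma$.

### B.2 Detailed Proofs

Write $\psi_y(\mu)$ for the objective in (2). The trace term is nonnegative, so $\Psi_{L,A}(y)\ge\max_iy_i$. The potential is also monotone in $y$, and adding $c\mathbf 1$ to $y$ adds $c$ to it.

**Lemma 1 (Stability).** *If $\mu$ attains $\Psi_{L,A}(y)$, then every committee $\nu$ satisfies*
$$\psi_y(\nu)\le\Psi_{L,A}(y)-\|L^\top(\nu-\mu)\|_{A^{-1}}^2.$$

*Proof.* The function $\psi_y(\nu)$ is a linear function of $\nu$ minus $\|L^\top\nu\|^2_{A^{-1}}$. Expand it around $\mu$. The first-order term is nonpositive by optimality. ∎

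**Lemma 2 (Adding columns).** *Let $\kappa\ge0$, $\omega>0$ and $Q'\succeq Q\succeq0$, and suppose $A=\kappa I+L^\top QL\succ0$. Let $L'$ be $L$ with $p$ columns appended, and put*
$$A'(\mu)=\kappa I+L'^\top(Q'+\omega C_\mu)L'.$$
*Suppose $A'(\mu)\succ0$ for some committee. Let $\bar\mu$ maximize $\langle\mu,y\rangle+\omega^{-1}\log\det A'(\mu)$, and put $A'=A'(\bar\mu)$. Then $\bar\mu$ attains $\Psi_{L',A'}(y)$, and*
$$\Psi_{L',A'}(y)\le\Psi_{L,A}(y)+p/\omega.$$

*Proof.* The map $\mu\mapsto C_\mu$ is concave in the semidefinite order, so the log-determinant objective is concave. Its maximum is finite and attained, so $A'\succ0$. At $\bar\mu$ its gradient equals that of the concave function $\langle\mu,y\rangle+\operatorname{tr}(A'^{-1}L'^\top C_\mu L')$. Hence $\bar\mu$ maximizes this function too.

Let $L$ have $a$ columns. Choose an $A'$-orthonormal basis $v_1,\dots,v_{a+p}$ whose first $a$ vectors span $\mathbb R^a\times\{0\}$. Then
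$$\operatorname{tr}(A'^{-1}L'^\top C_{\bar\mu}L')=\sum_lv_l^\top L'^\top C_{\bar\mu}L'v_l.$$
The first $a$ terms sum to $\operatorname{tr}((A'_{11})^{-1}L^\top C_{\bar\mu}L)$, where $A'_{11}\succeq A$ is the leading block of $A'$. This is at most $\operatorname{tr}(A^{-1}L^\top C_{\bar\mu}L)$. Each other term is at most $1/\omega$, because $\omega L'^\top C_{\bar\mu}L'\preceq A'$. Adding $\langle\bar\mu,y\rangle$ proves the claim. ∎

**Lemma 3 (Cost of a run).** *Throughout every run of Algorithm 1, all entries of all $Y_j$ are at most $9M$.*

*Proof.* Initially $\Psi_1(0)=0$. A round adds at most 1 to each entry, so a phase raises its potential by at most 8. Lemma 2, with $\kappa=4$ and $p=\omega=1$, gives $\Psi_{k+1}(F_k)\le\Psi_k(F_k)+1$. The potential therefore stays below $9M$. It dominates every entry of $Y_1$, and $Y_j\le Y_1$. ∎

**Effective dimension.** Define
$$\mathsf d(L,Q)=\operatorname{tr}\big[I-4(4I+L^\top QL)^{-1}\big]=\sum_l\frac{s_l^2}{4+s_l^2},$$
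where the $s_l$ are the singular values of $Q^{1/2}L$. This quantity is nondecreasing in $Q$. It is also nondecreasing when a column is appended, since $Q^{1/2}LL^\top Q^{1/2}$ then increases. If $G$ has rank at most $r$, the Eckart–Young theorem gives

$$\mathsf d(L,Q)\le r+\tfrac14\|Q^{1/2}(L-G)\|_F^2. \tag{5}$$

Call a completed phase $k$ *light* if $\sum_{j\le k}\langle\pi_j,\ell_k^2\rangle\le1$.

**Lemma 4 (Light phases expose new directions).** *If phase $k$ is light, then*
$$\mathsf d(L_k,Q'_k)\ge\mathsf d(L_{k-1},Q'_{k-1})+\tfrac25.$$

*Proof.* Write $\ell=\ell_k$, $L=L_{k-1}$, $A=A_k$ and $\xi=\nu_k-\mu_k$. Since $\ell\ge0$,
$$\ell^\top C_{\mu_j}\ell+\langle\nu_j-\mu_j,\ell\rangle^2\le\langle\mu_j+\nu_j,\ell^2\rangle.$$
Sum this over $j<k$ and add $\ell^\top C_{\mu_k}\ell\le\langle\mu_k,\ell^2\rangle$. Lightness gives $\ell^\top Q_k\ell\le1$. By Jensen's inequality it also gives $\langle\mu_k,\ell\rangle\le1$.

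Put $\Delta=\|L^\top\xi\|_{A^{-1}}$. The committee $\mu_k$ attains $\Psi_k(F_{k-1})$, by Lemma 2 for $k>1$ and trivially for $k=1$. The stopping rule and Lemma 1 give $7\le\langle\nu_k,\ell\rangle-\Delta^2$. Thus
$$\langle\xi,\ell\rangle\ge6+\Delta^2.$$

Now write
$$A_+=4I+L_k^\top Q_kL_k=\begin{pmatrix}A&a\\a^\top&4+\ell^\top Q_k\ell\end{pmatrix},\qquad s=4+\ell^\top Q_k\ell-a^\top A^{-1}a.$$
Since $A_+\succeq4I$, its Schur complement satisfies $s\ge4$. Hence $a^\top A^{-1}a\le1$, and also $s\le5$. By Cauchy–Schwarz,
$$c:=\langle\xi,\ell\rangle-a^\top A^{-1}L^\top\xi\ \ge\ 6+\Delta^2-\Delta\ \ge\ \tfrac12(11+\Delta^2).$$
In particular, $c^2/s\ge1+\Delta^2$.

Let $u=L_k^\top\xi$. Block inversion shows that $u^\top A_+^{-1}u=\Delta^2+c^2/s$, and that the last entry of $A_+^{-1}u$ is $c/s$. Replacing $Q_k$ by $Q'_k$ adds $uu^\top$ to $A_+$. By the Sherman–Morrison formula,
$$\mathsf d(L_k,Q'_k)-\mathsf d(L_k,Q_k)=\frac{4\|A_+^{-1}u\|^2}{1+u^\top A_+^{-1}u}\ge\frac{4c^2/s^2}{2c^2/s}\ge\frac25.$$
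Monotonicity gives $\mathsf d(L_k,Q_k)\ge\mathsf d(L_{k-1},Q'_{k-1})$, which completes the proof. ∎

**Proof of Theorem 1.** Work on event (4). The rest of the argument is deterministic.

*Confidence bounds.* Since $V_t\succeq\sum_{s<t}z_sz_s^\top$, we have $\|\sum_{s<t}z_sv_s\|_{V_t^{-1}}\le\|v\|_2$ for every $v$. Apply this to the residuals, and bound the ridge bias by $SH_{\rm plan}$. With (4), this gives $\|\hat\theta_{i,t}-\theta_i\|_{V_t}\le\beta_t$.

On $Z_t$, either width lies between $\beta_t\|z\|_{V_t^{-1}}$ and $\chi\beta_t\|z\|_{V_t^{-1}}$. Therefore
$$|(\hat\theta_{i,t}-\theta_i)^\top z|\le b_t(z)\quad(z\in Z_t),\qquad R:=\sum_tb_t(z_t)\le\chi\beta_n\sqrt{2n\gamma}\le2\mathcal R.$$

Let $D^0_{i,t}(z)=\max_{z'\in Z_t}\theta_i^\top(z'-z)\in[0,B]$. On plans, it differs from $D_{i,t}$ by at most $2\varepsilon$. Let $z_t^*$ be the mean feature of the optimal lottery $p_t$. Then
$$O:=\max_i\sum_tD^0_{i,t}(z_t^*)\le\mathrm{OPT}+2\varepsilon n.$$
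Put $g_{i,t}=\theta_i^\top(z_t^*-z_t)$. The confidence bounds yield

$$g_{i,t}-2b_t(z_t^*)-2b_t(z_t)\ \le\ \hat D_{i,t}\ \le\ D^0_{i,t}(z_t)=g_{i,t}+D^0_{i,t}(z_t^*). \tag{6}$$

*Optimism.* The objective (3) is convex, so $z_t$ maximizes it over all of $Z_t$. Comparing with $z_t^*$ gives
$$\langle w_t,D^0_t(z_t)\rangle+M\tau\,b_t(z_t^*)\le\langle w_t,D^0_t(z_t^*)\rangle+(2\|w_t\|_1+M\tau)\,b_t(z_t).$$
Weights never decrease within a run. Let $\Omega$ be their total after the run's last update. Summing over the run,

$$\sum_{\rm run}\langle w_t,\hat D_t\rangle+M\tau\sum_{\rm run}b_t(z_t^*)\le\Omega\,O+(2\Omega+M\tau)\sum_{\rm run}b_t(z_t). \tag{7}$$

*A run with large scale never finishes.* Put $\Gamma=O+\tau R$. Suppose a run with $\lambda\ge60\Gamma$ completes all $M$ phases. Then $\Omega\ge M$, so the right side of (7) is at most $3\Omega\Gamma\le\lambda\Omega/20$.

Let $P$ be the final value of $\sum_j\langle\pi_j,Y_j^2\rangle$. This sum increases by at most $2\langle w_t,\hat D_t\rangle/\lambda$ in round $t$. The $\pi_j$ have total mass at most $2M$, so Cauchy–Schwarz gives $\Omega\le2M+\sqrt{2MP}\le3M+P/2$. Thus (7) implies
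$$\frac P2+\frac M\lambda\sum_{\rm run}b_t(z_t^*)\le\frac{3M}{20}+\frac P{40}.$$
Consequently,

$$P\le M/3,\qquad\sum_{\rm run}b_t(z_t^*)\le3\lambda/20. \tag{8}$$

Losses are nonnegative, so $\sum_k\sum_{j\le k}\langle\pi_j,\ell_k^2\rangle\le P$. At least $2M/3$ phases are therefore light. Lemma 4 gives
$$\mathsf d(L_M,Q'_M)\ge4M/15.$$

Let column $k$ of $G$ be the sum of $g_t/\lambda$ over phase $k$. The $\theta_i$ span at most $r$ dimensions, so $G$ has rank at most $r$. By (6) and (8), each row of $L_M-G$ has $\ell_1$ norm at most
$$(O+2R)/\lambda+3/10\le1/3.$$
For every vector $v$ we have $v^\top Q'_Mv\le2\sum_j\langle\mu_j+\nu_j,v^2\rangle$. Summing over columns gives $\|(Q'_M)^{1/2}(L_M-G)\|_F^2\le4M/9$.

Now (5) yields $4M/15\le r+M/9$, that is, $M\le45r/7$. This contradicts $M=7r$.

*Combining.* The last scale is at most $\max\{B,120\Gamma\}$. By Lemma 3 and the doubling of scales,
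$$\sum_t\hat D_{i,t}\le18M\max\{B,120\Gamma\}.$$

A run with $\lambda\ge nB$ cannot complete a phase, so there are at most $\tau$ runs. In each run, Lemma 3 gives $\Omega\le2M(1+9M)\le20M^2$. Divide (7) by $M\tau$ and sum over runs:

$$\sum_tb_t(z_t^*)\le20M\,O+41M\,R. \tag{9}$$

Finally, (6) gives
$$\mathrm{ALG}\le\max_i\sum_t\hat D_{i,t}+O+2R+2\sum_tb_t(z_t^*)+2\varepsilon n. \tag{10}$$
Since $B\le2\mathcal R$ and $\varepsilon n\le\mathcal R$, the first claim follows.

*Exponential weights.* For the variant, set $M=1$ and use no phases. Let $Y$ be the sum of $\hat D_t/\lambda$ in the current run, and use $w_i=e^{Y_i}/N$ in (3). End the run as soon as $\|w\|_1>3$.

Then $1\le\Omega\le3e$, so $Y_i\le\log(3eN)$. Inequality (7) still holds. If $\lambda\ge60\Gamma$, then (7) and the bound $e^u\le1+2u$ on $[0,1]$ give $\Omega-1\le\Omega/10$, so the run does not end. Hence
$$\sum_t\hat D_{i,t}\le2\log(3eN)\max\{B,120\Gamma\}.$$
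A run with $\lambda\ge nB$ has $\Omega\le e$, so again there are at most $\tau$ runs. Since $\Omega\le20$, inequality (9) holds with $M=1$. Inequality (10) finishes the proof. ∎

**Proof of Proposition 1.** Let $a_i=i$ for $i<N$, let $a_N=-N$, and put $\phi_i=(1,a_i,a_i^2)$. For $e=1,\dots,N-1$, define
$$v_e(i)=1-(a_i-e)^2,\qquad m_e=(N+e)^2\ge9.$$
Episode $e$ has one round and offers the utility vectors $0$, $v_e/m_e$ and $v_e$. All three are linear in $\phi_i$.

Participant $e$ has best utility 1, and everyone else has best utility 0. The smallest entry of $v_e$ is $v_e(N)=1-m_e$. The three options therefore have worst divergences $1$, $1-1/m_e$ and $m_e-1$.

The second option is the unique minimax plan, and it costs participant $N$ at least $8/9$ in every episode. Always choosing the first option costs each participant at most 1 in total. Every option hurts someone, so $\mathrm{OPT}_{\rm pure}>0$. ∎

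**Proof of Theorem 2.** Draw $y$ uniformly from $\{\pm1\}^q$. Index $2^q$ participants by $u\in\{\pm1\}^q$, and set
$$\phi_{u,j}=u_j\,\mathbf 1[u_{<j}=y_{<j}]\qquad(j\le q).$$
All other coordinates, and all other participants' vectors, are zero. Episode $j$ lasts $n/q$ rounds and offers the features $\pm e_j/2$.

Feedback through episode $j$ depends only on $y_{<j}$. Each choice in that episode therefore disagrees with $y_j$ with probability $1/2$. So participant $u=y$ has expected total divergence $n/2$, and some fixed $y$ attains at least this value.

Choosing the sign $y_j$ throughout episode $j$ hurts participant $u$ only at the first coordinate where $u$ and $y$ differ. Thus $\mathrm{OPT}_{\rm pure}\le n/q$ for every $y$. ∎

**Proof of Theorem 3(a).** We may take $r_j$ to be the larger of 1 and the actual increase in dimension, which the coordinator observes. First suppose it knows a scale $\lambda\ge\mathrm{OPT}_{\rm pure}$, and divide all divergences by $\lambda$.

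*The rule.* At stage $j$, extend $L_{j-1}$ to a matrix $L_j$ whose columns, together with $\mathbf 1$, form a basis of $\mathcal S_j+\operatorname{span}\{\mathbf 1\}$. This adds at most $r_j$ columns.

Let $F_{j-1}$ be the vector of cumulative divergences so far, and put $\omega_j=\sqrt{r_j}$. Start with $L_0$ empty, $Q_0=0$ and $\Psi_0(y)=\max_iy_i$. Apply Lemma 2 with $\kappa=0$, $Q=Q'=Q_{j-1}$, $\omega=\omega_j$ and $y=F_{j-1}$. The uniform committee supplies the required positive definiteness.

We obtain a committee $\mu_j$, the matrices $Q_j=Q_{j-1}+\omega_jC_{\mu_j}$ and $A_j=L_j^\top Q_jL_j$, and a potential $\Psi_j=\Psi_{L_j,A_j}$. They satisfy

$$\Psi_j(F_{j-1})\le\Psi_{j-1}(F_{j-1})+\omega_j. \tag{11}$$

Let $Y_l$ hold the divergences since stage $l$ began. At each decision of stage $j$, choose the option minimizing the resulting value of $P=\sum_{l\le j}\omega_l\langle\mu_l,Y_l^2\rangle$.

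*Committee losses.* Stop after any decision, and let $\bar\omega$ be the sum of the $\omega_j$ so far. Let $f_t\ge0$ be the divergence vectors of an optimal pure sequence, so $\sum_tf_t\le\mathbf 1$.

Compare each greedy choice with the optimal one, and bound each $Y_l$ by its final value. This gives
$$P\le\sum_l\omega_l\langle\mu_l,2Y_l+\mathbf 1\rangle\le2\sqrt{\bar\omega P}+\bar\omega.$$
Hence $P\le6\bar\omega$.

*Everyone's losses.* Let $\ell_j$ and $f^{(j)}$ be the stage-$j$ totals of the coordinator and of the optimum. Their difference $g_j=\ell_j-f^{(j)}$ lies in $\mathcal S_j$. Write $g_j=L_j\alpha+c\mathbf 1$. Since $Q_j\mathbf 1=0$, we have $\|\alpha\|_{A_j}^2=g_j^\top Q_jg_j$.

For a committee $\nu$, put $\Delta=\|L_j^\top(\nu-\mu_j)\|_{A_j^{-1}}$. Then
$$\langle\nu-\mu_j,g_j\rangle-\Delta^2\le\Delta\|\alpha\|_{A_j}-\Delta^2\le\tfrac14g_j^\top Q_jg_j.$$
Lemma 1 and $f^{(j)}\le\mathbf 1$ now give

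$$\Psi_j(F_j)\le\Psi_j(F_{j-1})+1+\langle\mu_j,g_j\rangle+\tfrac14g_j^\top Q_jg_j. \tag{12}$$

Because $\omega_j\ge1$, there are at most $\bar\omega$ stages, and
$$\sum_j\langle\mu_j,g_j\rangle\le\sum_j\omega_j\langle\mu_j,Y_j\rangle\le\sqrt{\bar\omega P}\le\tfrac52\bar\omega.$$
Also $g_j^2\le\ell_j^2+(f^{(j)})^2$, so
$$\sum_jg_j^\top Q_jg_j\le\sum_l\omega_l\langle\mu_l,Y_l^2+\mathbf 1\rangle\le7\bar\omega.$$
Summing (11) and (12) bounds every cumulative divergence by $(1+1+\frac52+\frac74)\bar\omega<7\bar\omega$.

*Unknown scale.* Take options with zero divergence for everyone as long as they exist. At the first decision without one, set $\lambda=\min_x\max_iD_{i,t}(x)\le\mathrm{OPT}_{\rm pure}$ and start the rule.

If a proposed choice would push a scaled total of the current run above $7\bar\omega$, do not make it. Double $\lambda$ and restart at that decision, treating the current subspace as the first stage. The bound just proved shows that this happens only when $\lambda<\mathrm{OPT}_{\rm pure}$. The scales therefore sum to at most $4\,\mathrm{OPT}_{\rm pure}$.

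Subadditivity of the square root gives $\bar\omega\le\sum_j\sqrt{r_j}$ in every run. Each run thus costs at most $7\lambda\sum_j\sqrt{r_j}$, which proves (a). ∎

**Proof of Theorem 3(b).** A participant is a tuple $(\sigma_1,\dots,\sigma_k)$ of injections $\sigma_j:[m_j]\to[m_j+1]$. The coordinator's choices in stage $j$ will define an injection $\sigma_j^*$. A participant is *active* in stage $j$ if $\sigma_l=\sigma_l^*$ for all $l<j$.

Stage $j$ has $m_j$ decisions. Decision $s$ offers the symbols in $[m_j+1]$ that the coordinator has not yet chosen in this stage. Symbol $a$ has utility $-1$ for active participants with $\sigma_j(s)=a$, and utility 0 for everyone else. At least two symbols are always offered, so divergence equals minus utility.

For each $s$, the differences among the $m_j+1$ possible utility vectors span at most $m_j$ dimensions. All these vectors are determined at the start of the stage. Adding their differences to $\mathcal S_{j-1}$ gives a valid $\mathcal S_j$ with at most $m_j^2\le r_j$ new dimensions.

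The coordinator's choices within a stage are distinct, so they form an injection $\sigma_j^*$. Participant $(\sigma_1^*,\dots,\sigma_k^*)$ is hurt at every decision. Hence $\mathrm{ALG}\ge\sum_jm_j$.

In hindsight, choose throughout stage $j$ the one symbol missing from $\sigma_j^*$. It was offered at every decision of the stage. By injectivity, it hurts each participant at most once in that stage. Anyone it hurts has $\sigma_j\ne\sigma_j^*$ and is inactive from then on. So $\mathrm{OPT}_{\rm pure}\le1$. Equality holds because every option of the first decision hurts someone. ∎
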